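\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}{Construction}
\newtheorem*{example}{Example -- Bouncy Particle Sampler}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\ii}[1]{\llbracket #1\rrbracket}
\newcommand{\Aref}[1]{\textbf{A}\ref{#1}}

\begin{document}

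\title[Optimality of truncated piecewise deterministic samplers]{Piecewise deterministic samplers without a bound on the jump rate: truncation is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When no bound on its jump rate is known, a piecewise deterministic sampler can be run with a truncated rate. This non-exact method is shown to be minimax optimal, up to logarithmic factors, among all algorithms that access the target through the gradient of its potential. The target is only required to have Cheeger constant at least $h$ and a gradient of norm at most $G$ in $\mathrm{L}^p$, for some $p\geq2$. First, the truncated Bouncy Particle Sampler, from a warm start, is proven to reach accuracy $\eps$ in total variation with about $(G/h)^{2p/(p-1)}\eps^{-2/(p-1)}$ gradient evaluations, in any dimension. Second, a matching lower bound is established for arbitrary randomized adaptive algorithms. Finally, the optimal cost is shown to be $(G/h)^2\eps^{-2/p}$ when the density itself can be evaluated. For targets with finite Fisher information, sampling from gradients is therefore quadratically harder than sampling from values.
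\end{abstract}

\maketitle

\section{Introduction}

Piecewise Deterministic Markov Processes (PDMPs) \cite{davis} give rise to Monte Carlo methods such as the Bouncy Particle Sampler (BPS) \cite{peters,bvd} and the Zig-Zag process \cite{bfr}. To sample from a density $\pi=\rme^{-U}$, a particle travels in straight lines and changes direction at a rate computed from $\nabla U$. The values of $U$ are never used. The jump times are usually generated by thinning \cite{lewis}, which requires an upper bound on the rate, and such a bound is seldom available for a target given as a black box.

Durmus, Guillin and Monmarch\'e \cite{dgm} considered the simplest remedy, which is to cap the rate at a level $M$. They compared PDMPs with a common flow through a synchronous coupling, and they bounded the asymptotic bias of the truncated BPS, with a non-explicit constant, for a class of regular potentials. More elaborate remedies have been proposed since, based on numerically estimated bounds \cite{corbella,andral} or on time discretization \cite{bbd}. Two questions underlie these works. How many gradient evaluations does one pay for not knowing a bound? Can any method pay less than truncation does?

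We answer both questions, up to logarithmic factors, for the class of targets with Cheeger constant at least $h$ and such that $\|\nabla U\|_{\mathrm{L}^p(\pi)}\leq G$, where $p\geq2$. There is no convexity assumption and no pointwise control of $\nabla U$ or of its variations. For $p=2$, the second condition is a bound on the Fisher information. Set
\[
 n_\star=(G/h)^2\,\eps^{-2/p}.
\]
From a warm start, the optimal number of queries needed to reach accuracy $\eps$ in total variation is of order
\[
 n_\star^{\,p/(p-1)}\quad\text{if the queries return }\nabla U,
 \qquad\qquad
 n_\star\quad\text{if the queries return the density.}
\]
The first order is attained by the truncated BPS of \cite{dgm}, with Gaussian velocities. In the worst case over this class, no search for bounds, no discretization and no other use of gradients can do better. The second order is attained by a Metropolis algorithm. It shows that, over this class, no method improves on the diffusive dependence on $G/h$.

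The quantitative results known for the BPS rely on convexity or on conditions on the Hessian of $U$, see \cite{adnr,luwang} for the ideal process and \cite{luluo1,luluo2,cclz} for query complexities. Guarantees for other samplers under isoperimetric conditions assume a pointwise control of $\nabla U$ or of its modulus of continuity \cite{celsz,alpw,ccdr}. For smooth log-concave targets, several of these results are stronger than ours, but they do not cover the class above. On the side of lower bounds, \cite{chevallier} shows that PDMP samplers with a product structure need a number of events of order at least $\sqrt d$. Lower bounds for arbitrary algorithms are known for smooth log-concave targets \cite{cdlln} and for smooth targets with no isoperimetric assumption \cite{hezhang}. An effect of heavy tails on the dependence in $\eps$ appears in \cite{ccdr2}, where the tails are those of the noise of a stochastic oracle. To our knowledge, neither the upper nor the lower bounds proven here were known.

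The paper is organized as follows, with the BPS as a running example. Section~\ref{sec:framework} gives the assumptions, the algorithm and the main theorem. In Section~\ref{sec:poincare}, the Cheeger inequality is turned into a weak Poincar\'e inequality, in the sense of \cite{rw}, that only involves segments on which $U$ is almost constant. These are the segments which a PDMP crosses without bouncing. The proof glues together local averages at different scales, in the spirit of the telescoping arguments of \cite{hk}, but it uses Gaussian quantiles in place of coverings so that no constant depends on the dimension. In Section~\ref{sec:upper}, this inequality is combined with the synchronous coupling of \cite{dgm} to give the upper bounds. Section~\ref{sec:targets} builds targets supported near a random cubic graph, and Section~\ref{sec:lower} shows that they are hard to sample. Three ideas are borrowed there: a randomly labelled graph can only be explored as a tree \cite{childs}; decorations of small weight can trap the explorer \cite{ghv}; and narrow bumps obstruct randomized integration in $\mathrm{L}^p$ \cite{novak}. A lemma on convergence in total variation is deferred to Appendix~\ref{app:tv}.

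\subsection*{Notation and conventions}
We write $a_+=\max(a,0)$, $a\wedge b=\min(a,b)$, and $\ii{a,b}$ for the set of integers between $a$ and $b$. The Euclidean norm is $|\cdot|$ and $\mathcal N$ is the standard Gaussian distribution on $\R^d$. A density is identified with the measure it defines, and $\|\cdot\|_p$ is the norm of $\mathrm{L}^p(\pi)$. The total variation distance is $\dtv(\nu,\nu')=\sup_{\mathsf A}|\nu(\mathsf A)-\nu'(\mathsf A)|$. The Dirichlet form of a $\pi$-reversible Markov kernel $P$ is
\[
 \Dir_P(f)=\frac12\int (f(y)-f(x))^2\,\pi(\rmd x)P(x,\rmd y).
\]
The letters $c,C$ stand for positive constants which may change from line to line. They are universal in Sections~\ref{sec:poincare} and~\ref{sec:upper}, and depend only on $p$ in Sections~\ref{sec:targets} and~\ref{sec:lower}.

\section{Framework and main result}\label{sec:framework}

\subsection*{Targets and oracles}
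Throughout, $\pi$ is a probability density of class $\mathrm C^1$ on $\R^d$. It may vanish. We set $\Omega=\{\pi>0\}$ and $U=-\log\pi$ on $\Omega$, and by convention $\nabla U=0$ outside $\Omega$.

\begin{assumption}\label{ass:cheeger}
For every bounded locally Lipschitz $f:\R^d\to\R$,
\[
 h\,\inf_{a\in\R}\int|f-a|\,\rmd\pi\leq\int|\nabla f|\,\rmd\pi .
\]
\end{assumption}

\begin{assumption}\label{ass:moment}
$\int|\nabla U|^p\,\rmd\pi\leq G^p$.
\end{assumption}

Since $h$ may always be decreased, we take $0<h\leq G$.

A \emph{gradient query} at $x$ returns $\nabla U(x)$. A \emph{density query} returns $Z\pi(x)$, where $Z>0$ is an unknown constant. An algorithm with budget $N$ knows $d,p,G,h,\eps$ and receives a random point with law $\nu$. It makes at most $N$ queries, which may be randomized and adaptive, and outputs a point of $\R^d$. Other computations are free. The algorithm is \emph{$\eps$-accurate} if the law of its output is within $\eps$ of $\pi$ for $\dtv$, for all $d$, all $\pi$ satisfying \Aref{ass:cheeger}-\Aref{ass:moment} and all $\nu\leq2\pi$. Let $N_\nabla$ and $N_0$ be the smallest budgets of $\eps$-accurate algorithms using gradient queries and density queries respectively.

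\begin{theorem}\label{thm:main}
Let $p\in[2,\infty)$. There exist $c,C>0$, depending only on $p$, such that the following holds. Let $\eps\in(0,1/100]$ and set
\[
 \kappa=G/h,\qquad n_\star=\kappa^2\eps^{-2/p},\qquad \ell=\log(\kappa/\eps).
\]
If $\kappa\geq C\ell^4$, then
\begin{align*}
 c\,(n_\star\ell^{-8})^{p/(p-1)}&\leq N_\nabla\leq C\,(n_\star\ell^{6})^{p/(p-1)},\\
 c\,n_\star\ell^{-8}&\leq N_0\leq C\,n_\star\ell^{7}.
\end{align*}
The upper bound on $N_\nabla$ is achieved by the truncated BPS.
\end{theorem}

\begin{remark}
The condition $\kappa\geq C\ell^4$ is only used for the lower bounds. These are obtained with smooth compactly supported densities in dimension at most $C\ell$, and they persist if the queries also return all higher derivatives. They hold for every $p>1$, see Theorem~\ref{thm:lower}. We do not know whether they are sharp for $1<p<2$.
\end{remark}

\subsection*{Truncated samplers}
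Let $\mu=\pi\otimes\mathcal N$, and for $(x,v)\in\R^{2d}$ set
\[
 \varphi_t(x,v)=(x+tv,v),\qquad \iota(x,v)=(x,-v),\qquad s(x,v)=\langle v,\nabla U(x)\rangle,\qquad \lambda=s_+ .
\]
Let $Q$ be a Markov kernel on $\R^{2d}$ which leaves $x$ unchanged and can be sampled knowing $v$ and $\nabla U(x)$. Denote by $(X_t,V_t)_{t\geq0}$ the PDMP with flow $\varphi$, jump rate $\lambda$ and jump kernel $Q$. We require the usual symmetry under time reversal, see \cite{al}.

\begin{assumption}\label{ass:reversal}
Started from $\mu$, the process $(X_t,V_t)_{t\geq0}$ is non-explosive, and for all $t\geq0$ the pairs $((X_0,V_0),(X_t,V_t))$ and $(\iota(X_t,V_t),\iota(X_0,V_0))$ have the same law.
\end{assumption}

In particular $\mu$ is invariant. Our algorithm adds refreshments at rate $\gamma$, replaces $\lambda$ by $\lambda\wedge M$, and stops at a refreshment time.

\begin{construction}\label{con:sampler}
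The parameters are $\gamma,M>0$ and two integers $n,N$. Draw $x$ from $\nu$, and draw $J$ from the Poisson distribution with mean $n$. Repeat the following $J$ times, with independent random variables.
\begin{enumerate}[label=(\roman*)]
\item Draw $v$ from $\mathcal N$, and draw $\sigma$ from the exponential distribution with rate $\gamma$.
\item Follow the flow $\varphi$ for a duration $\sigma$. During this period, at each point of a Poisson process with rate $M$, query $\nabla U(x)$, and jump according to $Q$ with probability $(\lambda(x,v)\wedge M)/M$.
\end{enumerate}
Output the final position. If an $(N+1)$-th query is required, stop and output the current position.
\end{construction}

\begin{example}
The BPS corresponds to the deterministic jump $(x,v)\mapsto(x,\mathrm R(x)v)$. Here $\mathrm R(x)$ is the orthogonal reflection in the hyperplane $\nabla U(x)^\perp$, and is the identity if $\nabla U(x)=0$. As $\pi$ may vanish, we check \Aref{ass:reversal} directly.
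\end{example}

\begin{proposition}\label{prop:bps}
If $\int|\nabla U|\,\rmd\pi<\infty$, the BPS satisfies \Aref{ass:reversal}.
\end{proposition}

\begin{proof}
Along a ray which leaves $\Omega$, the potential tends to infinity, so the integral of $\lambda$ diverges before the exit. The process therefore stays in $\Omega\times\R^d$ until the time $\zeta$ at which its jumps accumulate.

Fix $0<t_1<\dots<t_j<t$, and let $z_u=(x_u,v_u)$ be the path from $z_0$ which bounces at these times. The flow and the reflection are bijections which preserve $\rmd x\,\mathcal N(\rmd v)$, hence so is $z_0\mapsto z_t$. On the event that exactly $j$ jumps occur in $[0,t]$, the initial state and the jump times have density
\[
 \one\{x_u\in\Omega\text{ for all }u\leq t\}\;\pi(x_0)\exp\Big(-\int_0^t s(z_u)_+\,\rmd u\Big)\prod_{i=1}^j s(z_{t_i-})_+
\]
with respect to $\rmd x\,\mathcal N(\rmd v)\,\rmd t_1\cdots\rmd t_j$. We have $U(x_t)-U(x_0)=\int_0^ts(z_u)\,\rmd u$, $s\circ\iota=-s$ and $s(\iota z_{t_i})=s(z_{t_i-})$. Thus the density takes the same value on the reversed path $u\mapsto\iota z_{t-u}$. Summing over $j$ gives the required identity of laws, restricted to $\{t<\zeta\}$.

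In particular $\PP((X_t,V_t)\in\cdot\,,\,t<\zeta)\leq\mu$. The expected number of jumps before $t\wedge\zeta$ is then at most $t\mu(\lambda)<\infty$, and so $\zeta=\infty$ almost surely.
\end{proof}

\section{A Poincar\'e inequality along segments}\label{sec:poincare}

A segment of $\R^d$ is called \emph{regular} if it is contained in $\Omega$ and the total variation of $U$ along it is at most $1$. For $\tau>0$ and a bounded measurable $f$, set
\[
 D_\tau(f)=\int\one\{[x,x+\tau v]\text{ is regular}\}\,\big(f(x+\tau v)-f(x)\big)^2\,\mu(\rmd x,\rmd v).
\]
Let $\bar G=\sqrt p\,G$. By the standard bound on Gaussian moments, \Aref{ass:moment} gives $\mu(|s|^p)\leq\bar G^p$. Given $\eta\in(0,1/4]$, define
\begin{equation}\label{eq:scales}
 \gamma=\bar G\eta^{-1/p},\qquad L=\Big\lceil\log_2\frac{\gamma}{h\eta}\Big\rceil,\qquad \tau_k=\frac{2^{-k}}\gamma,\qquad t_k=\frac{2\tau_k}{\sqrt5},
\end{equation}
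and $\mathsf T=\{\tau_0,\dots,\tau_{L-1},t_L\}$. Note that $t_k^2+t_{k+1}^2=\tau_k^2$. This section is devoted to the following inequality.

\begin{theorem}\label{thm:poincare}
Assume \Aref{ass:cheeger}-\Aref{ass:moment} with $p\geq2$. For every measurable $f:\R^d\to[0,1]$,
\[
 \Var_\pi(f)\leq CL^4(\gamma/h)^2\,\max_{\tau\in\mathsf T}D_\tau(f)+C\eta .
\]
\end{theorem}

The region where $U$ is rough at scale $1/\gamma$ may have mass of order $\eta$, which is enough to cover a bottleneck entirely. It cannot simply be discarded, and this is why several scales are needed. We shall approximate $f$ by a function which, near each point, averages $f$ at the largest scale where most segments are regular. Two lemmas prepare the construction.

\begin{lemma}\label{lem:irregular}
Under \Aref{ass:moment}, for all $\tau>0$,
\[
 \mu\{(x,v):[x,x+\tau v]\text{ is not regular}\}\leq\rme\,(\tau\bar G)^p .
\]
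\end{lemma}

\begin{proof}
Suppose that $x\in\Omega$ and that the segment is not regular. There is a first $t_*\leq\tau$ such that $\int_0^{t_*}|s(x+tv,v)|\,\rmd t=1$, and it comes before any exit from $\Omega$. For $t\leq t_*$ we have $\pi(x)\leq\rme\,\pi(x+tv)$. By H\"older's inequality,
\[
 \pi(x)\leq\rme\,\tau^{p-1}\int_0^\tau|s(x+tv,v)|^p\,\pi(x+tv)\,\rmd t .
\]
Integrate with respect to $\rmd x\,\mathcal N(\rmd v)$.
\end{proof}

Fix $f:\R^d\to[0,1]$. Fix also two monotone $\mathrm C^1$ functions $\phi,\vartheta:\R\to[0,1]$, with $\phi=1$ on $(-\infty,1]$, $\phi=0$ on $[2,\infty)$, $\vartheta=0$ on $(-\infty,1/4]$ and $\vartheta=1$ on $[3/4,\infty)$. For $y\in\Omega$ let $Y_k=y+t_k\xi_k$, where $\xi_0,\dots,\xi_L$ are independent with law $\mathcal N$. For $k\leq L$, define the trimmed mean
\[
 g_k(y)=\int_0^1\vartheta\big(\PP(f(Y_k)>a)\big)\,\rmd a .
\]
For $k<L$, define
\begin{gather*}
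 W_k=\one\{[Y_k,Y_{k+1}]\text{ is regular}\}\,\phi\big(U(Y_k)-U(y)\big),\\
 b_k(y)=\E[1-W_k],\qquad \Delta_k(y)=\E\big[W_k\,(f(Y_k)-f(Y_{k+1}))^2\big]^{1/2}.
\end{gather*}

\begin{lemma}\label{lem:onescale}
Under \Aref{ass:moment}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item\label{it:a} $\int b_k\,\rmd\pi\leq C(\tau_k\bar G)^p$ and $\|\Delta_k\|_2^2\leq\rme^2D_{\tau_k}(f)$.
\item\label{it:b} The functions $b_k$ and $g_k$ are $\mathrm C^1$ on $\Omega$, with
\[
 |\nabla b_k|\leq C\big(\sqrt{b_k}/\tau_k+|\nabla U|\big),\qquad |\nabla g_k|\leq C/\tau_k .
\]
\item\label{it:c} At every point where $b_k\leq1/32$, we have $|g_k-g_{k+1}|\leq6\Delta_k$ and $|\nabla g_k|\leq C\Delta_k/\tau_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:a} By translation invariance, for every nonnegative measurable $F$,
\begin{equation}\label{eq:translate}
 \int_{\R^d}\E[F(Y_k,Y_{k+1})]\,\rmd y=\int F(x,x+\tau_kv)\,\rmd x\,\mathcal N(\rmd v).
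\end{equation}
On $\{W_k>0\}$ we have $\pi(y)\leq\rme^2\pi(Y_k)$, which gives the bound on $\Delta_k$. If $W_k<1$, then either $[y,Y_k]$ is not regular, or $\pi(y)\leq\rme\,\pi(Y_k)$ and $[Y_k,Y_{k+1}]$ is not regular. The bound on $b_k$ follows from \eqref{eq:translate} and Lemma~\ref{lem:irregular}.

\ref{it:b} Write $b_k(y)$ as an integral against the Gaussian density of $(Y_k,Y_{k+1})$, and differentiate in the direction of a unit vector $w$. The factor $\phi$ contributes at most $C|\nabla U(y)|$. The Gaussian density contributes
\[
 \E\Big[(1-W_k)\Big(\frac{\langle w,\xi_k\rangle}{t_k}+\frac{\langle w,\xi_{k+1}\rangle}{t_{k+1}}\Big)\Big],
\]
which is at most $C\sqrt{b_k}/\tau_k$ in absolute value by the Cauchy--Schwarz inequality. In the same way, $|\nabla_y\PP(f(Y_k)>a)|\leq1/t_k$.

Let $q_k^-$ and $q_k^+$ be the smallest values of $a$ at which $\PP(f(Y_k)\leq a)$ reaches $1/4$ and $3/4$. In the definition of $g_k$, the integrand equals $1$ for $a<q_k^-$ and $0$ for $a\geq q_k^+$, and $\vartheta'$ vanishes in both cases. Hence
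\begin{equation}\label{eq:quartiles}
 q_k^-\leq g_k\leq q_k^+,\qquad |\nabla g_k|\leq C(q_k^+-q_k^-)/\tau_k .
\end{equation}

\ref{it:c} By independence, the event $\{f(Y_k)\geq q_k^+,\ f(Y_{k+1})\leq q_{k+1}^-\}$ has probability at least $1/16$. The integral of $W_k$ over this event is thus at least $1/32$, and so $q_k^+-q_{k+1}^-\leq6\Delta_k$. Likewise $q_{k+1}^+-q_k^-\leq6\Delta_k$. Adding these two inequalities gives $q_k^+-q_k^-\leq12\Delta_k$. We conclude with \eqref{eq:quartiles}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
Write $D=\max_{\tau\in\mathsf T}D_\tau(f)$ and
\[
 \Delta=\sum_{k<L}\Delta_k,\qquad \rho=|\nabla U|+\sum_{k<L}\frac{\sqrt{b_k}}{\tau_k}.
\]
Since $p\geq2$, we have $b_k^{p/2}\leq b_k$. Lemma~\ref{lem:onescale}\ref{it:a} therefore gives
\begin{equation}\label{eq:norms}
 \|\Delta\|_2\leq CL\sqrt D,\qquad \|\rho\|_p\leq CL\bar G .
\end{equation}

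\emph{Step 1: gluing the scales.} Let $\theta$ be a non-increasing Lipschitz function, equal to $1$ on $[0,1/64]$ and to $0$ on $[1/32,1]$. Set $\chi_k=\theta(\max_{k\leq j<L}b_j)$ for $0\leq k<L$, together with $\chi_{-1}=0$ and $\chi_L=1$. This sequence is non-decreasing in $k$, and $|\nabla\chi_k|\leq C\rho$ almost everywhere. The function
\begin{equation}\label{eq:glue}
 g=\sum_{k=0}^L(\chi_k-\chi_{k-1})\,g_k=g_L+\sum_{k<L}\chi_k\,(g_k-g_{k+1})
\end{equation}
is locally Lipschitz on $\Omega$ and takes values in $[0,1]$. Almost everywhere,
\[
 \nabla g=\sum_{k=0}^L(\chi_k-\chi_{k-1})\nabla g_k+\sum_{k<L}(g_k-g_{k+1})\nabla\chi_k .
\]
For $k<L$, the terms of index $k$ vanish almost everywhere on $\{\chi_k=0\}$, and Lemma~\ref{lem:onescale}\ref{it:c} applies on the complement. Moreover, if $k\geq1$ and $\chi_k\neq\chi_{k-1}$, then $b_{k-1}>1/64$, and so $1/\tau_k\leq16\rho$. As $1/\tau_0=\gamma$, we obtain
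\begin{equation}\label{eq:gradg}
 |\nabla g|\leq C(\gamma+\rho)\Delta+C\tau_L^{-1}\one\{b_{L-1}>1/64\}.
\end{equation}
Since $\tau_{L-1}\bar G\leq1$, the last term has $\pi$-integral at most $C\tau_L\bar G^2\leq C\gamma2^{-L}\leq Ch\eta$.

\emph{Step 2: $g$ is close to $f$.} By \eqref{eq:glue}, $|g-g_L|\leq6\Delta$. Let
\[
 \Delta_*(y)^2=\E\big[\one\{[y,Y_L]\text{ is regular}\}\,(f(Y_L)-f(y))^2\big],
\]
so that $\|\Delta_*\|_2^2=D_{t_L}(f)$. Suppose that $[y,Y_L]$ is regular with probability at least $7/8$. Each of the events $\{f(Y_L)\geq q_L^+\}$ and $\{f(Y_L)\leq q_L^-\}$ then occurs together with regularity with probability at least $1/8$. By \eqref{eq:quartiles}, $|g_L(y)-f(y)|\leq\sqrt8\,\Delta_*(y)$. By Lemma~\ref{lem:irregular}, the remaining points $y$ have mass at most $8\rme(t_L\bar G)^p\leq C\eta$. Hence
\begin{equation}\label{eq:close}
 \|g-f\|_2^2\leq CL^2D+C\eta .
\end{equation}

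\emph{Step 3: the Cheeger inequality.} Assumption \Aref{ass:cheeger} extends to bounded functions which are only locally Lipschitz on $\Omega$. Indeed, multiply such a function by $1\wedge(\pi/\delta-1)_+$. This adds to the right-hand side at most a constant times $\int_{\{\pi<2\delta\}}|\nabla U|\,\rmd\pi$, which tends to $0$ with $\delta$.

Let $a$ be a median of $g$ under $\pi$, and let $u$ be either $(g-a)_+$ or $(a-g)_+$. Then $0$ is a median of $u^2$. By \Aref{ass:cheeger} and \eqref{eq:gradg},
\[
 h\|u\|_2^2\leq2\int u|\nabla g|\,\rmd\pi\leq C\|\Delta\|_2\big(\gamma\|u\|_2+\|u\rho\|_2\big)+Ch\eta .
\]
As $0\leq u\leq1$, H\"older's inequality gives $\|u\rho\|_2\leq\|\rho\|_p\|u\|_2^{1-2/p}$. If $\|u\|_2^2\geq\eta$, this is at most $CL\gamma\|u\|_2$, by \eqref{eq:scales} and \eqref{eq:norms}. In all cases, therefore,
\[
 \|u\|_2^2\leq CL^4(\gamma/h)^2D+C\eta .
\]
Summing over the two choices of $u$ bounds $\Var_\pi(g)$, and \eqref{eq:close} completes the proof.
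\end{proof}

\section{Upper bounds via synchronous coupling}\label{sec:upper}

In this section, $\eta\in(0,1/4]$ is fixed, and $\gamma$, $L$, $\mathsf T$ are as in Section~\ref{sec:poincare}. The following result gives the tuning of the truncated sampler and its accuracy.

\begin{theorem}\label{thm:upper}
Assume \Aref{ass:cheeger}-\Aref{ass:reversal} with $p\geq2$, and let $\nu\leq\beta\pi$. There is a universal constant $C_1$ such that, with
\[
 n=\lceil C_1L^6(\gamma/h)^2\rceil,\qquad M=\gamma\,n^{1/(p-1)},\qquad N=\lceil8\,n^{p/(p-1)}\rceil,
\]
the law of the output of Construction~\ref{con:sampler} is within $C\beta\eta$ of $\pi$ for $\dtv$.
\end{theorem}

We first treat the process without truncation. Let $\sigma$ be an independent exponential time with rate $\gamma$. Let $P(x,\cdot)$ be the law of $X_\sigma$ when $X_0=x$ and $V_0$ has law $\mathcal N$. This is the kernel of the positions at successive refreshments, and it is $\pi$-reversible by \Aref{ass:reversal}.

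\begin{lemma}\label{lem:dirichlet}
Under \Aref{ass:reversal}, $D_\tau(f)\leq8\rme^2\,\Dir_P(f)$ for all $\tau\leq1/\gamma$ and all bounded measurable $f$.
\end{lemma}

\begin{proof}
Start the process from $\mu$. A regular segment is crossed without a jump with probability at least $1/\rme$. Since $\PP(\sigma>\tau)\geq1/\rme$,
\begin{align*}
 \rme^{-2}D_\tau(f)&\leq\E\big[(f(X_\tau)-f(X_0))^2\,\one\{\sigma>\tau\}\big]\\
 &\leq2\,\E\big[(f(X_\sigma)-f(X_0))^2\big]+2\,\E\big[(f(X_\sigma)-f(X_\tau))^2\,\one\{\sigma>\tau\}\big].
\end{align*}
Each of the last two expectations is at most $2\Dir_P(f)$. For the second one, this follows from stationarity and the lack of memory of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Without truncation and without a budget, the position at the $J$-th refreshment has law $\nu\rme^{n(P-\mathrm{Id})}$. By Theorem~\ref{thm:poincare} and Lemma~\ref{lem:dirichlet}, Lemma~\ref{lem:tv} applies to $P$ with $K=CL^4(\gamma/h)^2$. As $\log(1/\eta)\leq L$, we get, for $C_1$ large enough,
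\[
 \dtv\big(\nu\rme^{n(P-\mathrm{Id})},\pi\big)\leq C\beta\eta .
\]

Next, following \cite[Sections 4 and 6]{dgm}, split the jump mechanism $(\lambda,Q)$ into $(\lambda\wedge M,Q)$ and $((\lambda-M)_+,Q)$. Drive the exact and the truncated processes by the same random variables for the refreshments and for the first mechanism. They then coincide until the first jump of the second mechanism. Each period between refreshments of the exact process starts from a law at most $\beta\mu$, and there are $n$ periods on average. The expected number of jumps of the second mechanism is thus at most
\[
 \frac{\beta n}{\gamma}\,\mu\big((\lambda-M)_+\big)\leq\frac{\beta n}{\gamma}\,\frac{\bar G^p}{M^{p-1}}=\beta\eta .
\]

Finally, the budget can only be exceeded in one of three cases: $J>2n$; the first $2n$ periods last more than $4n/\gamma$; or the Poisson process with rate $M$ has more than $8nM/\gamma$ points in $[0,4n/\gamma]$. By the Chernoff bound, each case has probability at most $\rme^{-n/3}$, which is at most $\eta$ for $C_1$ large enough.
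\end{proof}

The same inequality yields the bound for density queries.

\begin{proposition}\label{prop:metropolis}
Assume \Aref{ass:cheeger}-\Aref{ass:moment} with $p\geq2$, and let $\nu\leq\beta\pi$. A point whose law is within $C\beta\eta$ of $\pi$ can be produced with at most $CL^7(\gamma/h)^2$ density queries.
\end{proposition}

\begin{proof}
Let $P'$ be the Metropolis kernel with proposal $x+\tau v$, where $v$ has law $\mathcal N$ and $\tau$ is uniform on $\mathsf T$. A move along a regular segment is accepted with probability at least $1/\rme$. Hence $D_\tau\leq2\rme(L+1)\Dir_{P'}$ for all $\tau\in\mathsf T$. By Theorem~\ref{thm:poincare} and Lemma~\ref{lem:tv}, it suffices to make a Poisson number of steps with mean $CL^7(\gamma/h)^2$. Stopping at twice this mean changes the output with probability at most $\eta$.
\end{proof}

\begin{example}
By Proposition~\ref{prop:bps}, Theorem~\ref{thm:upper} applies to the BPS. Take $\beta=2$ and $\eta=c\eps$. For a target with Fisher information at most $G^2$, the refreshment rate, the truncation level and the budget are, up to logarithmic factors,
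\[
 \gamma\approx\frac{G}{\eps^{1/2}},\qquad M\approx\frac{G^3}{h^2\eps^{3/2}},\qquad N\approx\frac{G^4}{h^4\eps^2}.
\]
At the other extreme, suppose that $|\nabla U|\leq G$. The constants of Theorem~\ref{thm:upper} do not depend on $p$, so we may choose $p=\max(2,\log(\kappa/\eps))$. Then $M\leq C\gamma$ and $N\leq C\kappa^2p^7$, which is polylogarithmic in $1/\eps$.
\end{example}

\section{A family of hard targets}\label{sec:targets}

We construct densities carried by thin tubes around a cubic graph. The graph contains a corridor of length about $q^{-1/2}$ in which the forward direction cannot be recognized, so that crossing it takes about $1/q$ steps. A fraction about $q$ of its edges lead to traps, which look like the rest of the graph but have very little mass. Because the traps are light, \Aref{ass:moment} allows the density to drop there through slabs of relative width only $q^{1/(p-1)}$. A gradient query then notices a trap with probability about $q\cdot q^{1/(p-1)}$.

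Fix $p>1$, $\eps\in(0,1/100]$, and an integer $a$ such that $q=2^{-a}$ satisfies $q^{1/(p-1)}\leq1/6$. In this section and the next one, we use the integers
\begin{equation}\label{eq:parameters}
\begin{aligned}
 \bar N&=1+\lfloor q^{-p/(p-1)}/100\rfloor, & b&=a+\lceil\log_2(100\bar N^2)\rceil,\\
 T&=(2a+2)\lceil2q^{-1}\log(100\bar N)\rceil, & k&=2+\big\lceil(8T\log(200\bar N))^{1/2}\big\rceil,\\
 r&=1+\lceil\log_2(6/\eps)\rceil, & I&=2rk,
\end{aligned}
\end{equation}
and $A=3q^{-1}\lceil100\bar N^2/\eps\rceil$. We also set $c_j=2^{|j-a|-a}$, so that $c_0=1$ and $c_a=q$.

\subsection*{The graph}

\begin{construction}\label{con:graph}
The vertex set $\mathsf V$ consists of a \emph{hub} and of classes $\mathsf V_{i,j}$, where $i\in\ii{0,I}$ is the \emph{layer} and $j\in\ii{0,b+1}$ is the \emph{level}. The vertices of $\mathsf V_{0,0}$ are the \emph{entrances}. The edges are divided into types, arranged as a comb.
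\begin{itemize}
\item For $i\in\ii{0,I}$, there are $A$ \emph{spine} edges between $\mathsf V_{i-1,0}$ and $\mathsf V_{i,0}$, where $\mathsf V_{-1,0}$ is the hub.
\item For $i\in\ii{0,I}$ and $j\in\ii{0,b}$, there are $c_jA$ \emph{tooth} edges \emph{of level $j$} between $\mathsf V_{i,j}$ and $\mathsf V_{i,j+1}$. Those of level $a$ are called \emph{necks}.
\end{itemize}
Each vertex of $\mathsf V_{i,j}$ carries the following half-edges.
\begin{itemize}
\item If $j=0$: one towards $\mathsf V_{i-1,0}$, one towards $\mathsf V_{i+1,0}$ (unless $i=I$), and one of level $0$.
\item If $1\leq j\leq a$: two of level $j-1$ and one of level $j$.
\item If $a<j\leq b$: one of level $j-1$ and two of level $j$.
\item If $j=b+1$: three of level $b$.
\end{itemize}
These rules are consistent and determine the sizes of the classes. For each type, the half-edges of the two sides are paired by an independent uniform bijection. Parallel edges are allowed.

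Let $B=\lceil100\bar N/\eps\rceil\,|\mathsf V|$. The hub has \emph{label} $0$, and the entrances have fixed labels $1,\dots,A$. The other vertices are labelled by an independent uniform injection into $\ii{A+1,B}$. Finally, each pair of adjacent vertices receives an independent \emph{offset}, uniform on $[1/3,1/2]$. The offset attached to the endpoints of an edge $e$ is denoted by $\omega_e$.
\end{construction}

\subsection*{The embedding}
Take $d=\lceil C\log B\rceil$, $R=100\sqrt d$ and a unit vector $\mathbf e\in\R^d$. Set $z_0=0$, and fix $z_1,\dots,z_B\in\mathbf e^\perp$ of norm $R$ with $|\langle z_\alpha,z_{\alpha'}\rangle|\leq R^2/10$ for $\alpha\neq\alpha'$. Such vectors exist, by Hoeffding's inequality applied to vectors of random signs. They do not depend on the random graph. The segments $[z_\alpha,z_{\alpha'}]$ have length between $R$ and $2R$.

The \emph{tube} of a segment is its open neighbourhood of radius $2\sqrt d$. The \emph{abscissa} of $x$ along $[z_\alpha,z_{\alpha'}]$, counted from $z_\alpha$, is $\langle x-z_\alpha,z_{\alpha'}-z_\alpha\rangle/|z_{\alpha'}-z_\alpha|^2$.

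\begin{lemma}\label{lem:geometry}
\begin{enumerate}[label=(\alph*)]
\item\label{it:label} If $x$ lies in some tube, there is a label $\alpha(x)$ such that $z_{\alpha(x)}$ is an endpoint of every segment whose tube contains $x$. If there are several such segments, the abscissa of $x$ along each of them, counted from $z_{\alpha(x)}$, is less than $1/4$.
\item\label{it:funnel} For $t\geq1$, the point $R(t-1)\mathbf e$ is at distance at least $40t\sqrt d$ from every segment which does not end at $z_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Gram matrix of at most four of the vectors $z_1,\dots,z_B$ is at least $0.7R^2\,\mathrm{Id}$. Consider two points $y,y'$ on segments, with their barycentric coordinates indexed by $\ii{0,B}$. These coordinates differ by at most $3|y-y'|/R$. For the index $0$, this uses that the coordinates sum to one. If $y$ and $y'$ are both within $2\sqrt d$ of $x$, the differences are at most $0.12$.

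Choose one such $y$, and let $\alpha(x)$ be an index at which its coordinate is at least $1/2$. Every $y'$ as above has a positive coordinate at $\alpha(x)$, which proves the first claim. If $y$ and $y'$ lie on distinct segments, their coordinates at the other endpoints are at most $0.12$. The abscissas of $x$ are then at most $0.14$.

For \ref{it:funnel}, a point $y$ of such a segment satisfies $|y|\geq R/2$ and $y\perp\mathbf e$. Hence $|y-R(t-1)\mathbf e|^2\geq R^2(1/4+(t-1)^2)\geq R^2t^2/5$.
\end{proof}

We fix a measurable choice of $\alpha(\cdot)$, and identify each edge of the graph with the segment given by the labels of its endpoints.

\subsection*{The density}

\begin{construction}\label{con:density}
Let $\xi\in\R^d$ have independent coordinates, each with density proportional to $\exp(-1/(1-u^2))$ on $(-1,1)$. For an edge $e$, let $\phi_e$ be the density of $Y+\xi$, where $Y$ is uniform on $e$ and independent of $\xi$. For $t\geq1$, let $\psi_t$ be the density of $R(t-1)\mathbf e+t\xi$. With $m=5\eps$, set
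\begin{equation}\label{eq:visible}
 \varrho_0=\psi_I+\frac m{I-1}\int_1^I\psi_t\,\rmd t+\frac m{A(I+1)}\sum_e\phi_e .
\end{equation}
The first term is the \emph{bulk} and the second is the \emph{funnel}.

Fix a smooth non-decreasing function $S$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $j\geq a$, let $\delta_j=q^{1/(p-1)}4^{a-j}$. On the tube of a tooth edge $e$ of level $j\geq a$, set
\[
 \Phi(x)=p\log4\,\Big[j-a+S\Big(\frac{u_e(x)-\omega_e}{\delta_j}\Big)\Big],
\]
where $u_e$ is the abscissa counted from the endpoint of level $j$. The part of this tube where $\omega_e\leq u_e\leq\omega_e+\delta_j$ is the \emph{slab} of $e$. Set $\Phi=0$ on the tubes of the other edges, and near the supports of the $\psi_t$. Finally, let
\[
 \varrho=\rme^{-\Phi}\varrho_0,\qquad Z=\int\varrho(x)\,\rmd x,\qquad \pi=\varrho/Z .
\]
\end{construction}

Since $|\xi|\leq\sqrt d$, Lemma~\ref{lem:geometry} shows that $\Phi$ is well defined and smooth near the support of $\varrho_0$. Thus $\pi\in\mathrm C^\infty_c(\R^d)$. Outside the slabs, $\nabla U=-\nabla\log\varrho_0$ on $\Omega$. Let $\mathsf F$ be the union of the supports of the $\phi_e$, over the spine edges $e$ with both endpoints in layers at least $rk$.

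\begin{proposition}\label{prop:targets}
For every realization, $\psi_I\leq2\pi$ and $\pi(\mathsf F)>4\eps/3$. Moreover, $\pi$ satisfies \Aref{ass:cheeger} and \Aref{ass:moment} with the deterministic constants
\[
 h=\frac c{I\sqrt d},\qquad G=Cd\,\Big(\eps^{1/p}+\frac1I\Big).
\]
\end{proposition}

\begin{proof}
Let $\bar\varrho$ be obtained from \eqref{eq:visible} by multiplying each $\phi_e$ of level $j>a$ by $4^{p(a-j)}$. Then $4^{-p}\bar\varrho\leq\varrho\leq\bar\varrho$. For a type $\tau$, let $w_\tau$ be the total weight of its edges in $\bar\varrho$. A spine type and a tooth type of level $0$ have weight $m/(I+1)$. Along a tooth, the weight is at least halved at each level. Hence $Z\leq1+4m\leq1.2$. The first two claims follow, because the spine edges defining $\mathsf F$ have total weight $mrk/(I+1)\geq m/3$.

\emph{Moment bound.} By H\"older's inequality, $|\nabla\varrho_0|^p\varrho_0^{1-p}$ is at most the mixture of the same expression over the translates and dilates of the law of $\xi$ which make up $\varrho_0$. A dilate by a factor $t$ has a score whose $p$-th moment is at most $(Cd/t)^p$. Therefore
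\[
 \int|\nabla\log\varrho_0|^p\varrho\,\rmd x\leq Cd^p(I^{-p}+m).
\]
Under $\phi_e$, the abscissa along $e$ has density at most $1$, so the slab of an edge of level $j$ has probability at most $\delta_j$. In this slab $|\nabla\Phi|\leq C/\delta_j$. Consequently,
\[
 \int|\nabla\Phi|^p\varrho\,\rmd x\leq Cm\sum_{j\geq a}c_j\,4^{p(a-j)}\delta_j^{1-p}=Cm\sum_{j\geq a}2^{a-j}\leq Cm .
\]
As $Z\geq1$, this proves \Aref{ass:moment}.

\emph{Cheeger inequality.} It is enough to prove it for $\bar\varrho$. The density of $\xi_1$ is even, unimodal and supported in $[-1,1]$. Hence $\E|f(\xi_1)-f(0)|\leq\E|f'(\xi_1)|$ for every Lipschitz $f:\R\to\R$. Now let $f$ be as in \Aref{ass:cheeger}, and set $F(y,t)=\E f(y+t\xi)$. Averaging over one coordinate at a time gives
\begin{equation}\label{eq:component}
 \E|f(y+t\xi)-F(y,t)|\leq2t\sqrt d\;\E|\nabla f|(y+t\xi).
\end{equation}
Also, $|\nabla_yF|$ and $|\partial_tF|/\sqrt d$ are at most $\E|\nabla f|(y+t\xi)$.

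The oscillation of $F(\cdot,1)$ along an edge $e$ is thus at most $2R\,\phi_e(|\nabla f|)$. Let $H_\tau$ be the average of $\phi_e(|\nabla f|)$ over the edges of type $\tau$. Write $\tau'\preceq\tau$ if $\tau'$ lies on the path of the comb from the hub to $\tau$, ends included. Take a uniform edge of type $\tau$ and move towards the hub, choosing at each vertex a uniform edge of the preceding type. Every edge of this path is uniform within its type. Hence, for a uniform point $Y$ on a uniform edge of type $\tau$,
\[
 \E|F(Y,1)-F(0,1)|\leq2R\sum_{\tau'\preceq\tau}H_{\tau'} .
\]
We have $\sum_{\tau\succeq\tau'}w_\tau\leq3(I+1)w_{\tau'}$ for every $\tau'$. Multiplying the last display by $w_\tau$ and summing over $\tau$ therefore gives at most $CRI\,\bar\varrho(|\nabla f|)$.

Next, the oscillation of $t\mapsto F(R(t-1)\mathbf e,t)$ on $[1,I]$ is at most
\[
 2R\int_1^I\psi_t(|\nabla f|)\,\rmd t\leq\frac{2RI}m\,\bar\varrho(|\nabla f|).
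\]
The funnel and the edges have total weight at most $4m$. Together with \eqref{eq:component}, these bounds give
\[
 \int|f-\psi_I(f)|\,\bar\varrho\,\rmd x\leq CRI\,\bar\varrho(|\nabla f|).\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

The purpose of this section is to prove the following.

\begin{theorem}\label{thm:lower}
Let $p>1$ and $\eps\in(0,1/100]$, and let $\kappa$, $n_\star$, $\ell$ be as in Theorem~\ref{thm:main}. If $\kappa\geq C\ell^4$, there exist a dimension $d\leq C\ell$, a law $\nu$, and a family of densities $\pi\in\mathrm C^\infty_c(\R^d)$ satisfying \Aref{ass:cheeger}-\Aref{ass:moment} and $\nu\leq2\pi$, with the following property. Any algorithm which makes
\begin{enumerate}[label=(\roman*)]
\item at most $c\,(n_\star\ell^{-8})^{p/(p-1)}$ gradient queries, or
\item at most $c\,n_\star\ell^{-8}$ density queries,
\end{enumerate}
has error larger than $\eps$ on some member of the family. This remains true if a query at $x$ also tells whether $x\in\Omega$, and returns all the derivatives at $x$ of $\nabla U$ in case \textup{(i)}, or of $Z\pi$ in case \textup{(ii)}.
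\end{theorem}

Consider the random target of Construction~\ref{con:density}, with $\nu=\psi_I$. Fix an algorithm which makes at most $\bar N-1$ gradient queries, or at most $\lfloor1/(100q)\rfloor\leq\bar N-1$ queries to $\varrho$. We regard its output as a last query, which needs no answer. We shall show that the output is unlikely to lie in $\mathsf F$.

\subsection*{Reduction to a forest}
We reveal the target progressively. This is a device of the proof: the algorithm only receives the answers to its queries. Initially no vertex is \emph{discovered}, and the hub is never counted as discovered. Let $x$ be a query. If $\alpha(x)$ is undefined or equal to $0$, the answer is deterministic and nothing is revealed. Otherwise, we proceed as follows.
\begin{itemize}
\item If $\alpha(x)\leq A$, the entrance with this label becomes discovered.
\item If $\alpha(x)$ is now the label of a discovered vertex, we reveal the edges at this vertex, their types and offsets, and the labels of its neighbours. These neighbours become discovered.
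\item If it is not, we reveal whether the label $\alpha(x)$ is in use.
\end{itemize}
An \emph{accident} occurs if the label is in use in the last case, or if a newly revealed edge ends at a vertex which was already discovered. By Lemma~\ref{lem:geometry}, as long as there is no accident, the revealed data determine $\varrho$ in a neighbourhood of $x$.

At most $3\bar N$ vertices are discovered, and at most $2\bar N$ random edges are revealed. Each type has at least $qA$ edges. Hence
\begin{equation}\label{eq:accident}
 \PP(\text{accident})\leq2\bar N\,\frac{9\bar N}{qA-9\bar N}+\bar N\,\frac{|\mathsf V|}{B-A-4\bar N}\leq\frac\eps6 .
\end{equation}

The \emph{forest model} consists of $\bar N$ independent rooted trees. Each root is an entrance, regarded as reached from the hub. The children of a node are the far ends of its half-edges, apart from the one through which it was reached and any one leading to the hub. They are listed in a uniformly random order, independently at each node. Their classes are given by the rules of Construction~\ref{con:graph}, and the edges have independent offsets.

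Labels are assigned during the run, using independent randomness. An undiscovered entrance label, when queried, is given to the root of a new tree. A newly discovered node receives a uniform label among those not yet seen or queried, in $\ii{1,A}$ if it is an entrance and in $\ii{A+1,B}$ otherwise. Any other queried label is declared unused. The answers are computed from the revealed data by the formulas of Construction~\ref{con:density}.

Conditionally on causing no accident, each revelation has the same law as in the forest model. The two runs can therefore be coupled so as to coincide unless an accident occurs.

\subsection*{Lines of descent}
Start at a node of level $0$ reached from the previous layer, and follow a fixed line of descent. The successive edges form a Markov chain, which leaves each node by one of the two other half-edges with probability $1/2$. In the next lemma, the layers are extended to all of $\mathbb Z$, and $\Sigma_t$ is the change of layer after $t$ steps.

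\begin{lemma}\label{lem:walk}
\begin{enumerate}[label=(\alph*)]
\item\label{it:level} For all $t$ and $j$, the $t$-th edge is a tooth edge of level $j$ with probability at most $2c_j$.
\item\label{it:far} $\PP(\max_{t\leq\bar N}|\Sigma_t|\geq k)\leq3/(100\bar N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:level} Forget the layers. Give weight $1$ to each of the two directions of a spine edge, and weight $c_j$ to each direction of a tooth edge of level $j$. These weights are proportional to the numbers of half-edges, so they form an invariant measure of the chain. The initial state has weight $1$, hence the law at any time is dominated by this measure.

\ref{it:far} Let $\epsilon_t\in\{-1,0,1\}$ be the change of layer at step $t$, with $\epsilon_0=1$. The conditional mean of $\epsilon_{t+1}$ given the past is $\epsilon_t/2$. Hence $\Sigma_t+\epsilon_t$ is a martingale, with increments bounded by $2$. By the maximal form of Azuma's inequality,
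\[
 \PP\Big(\max_{t\leq T}|\Sigma_t|\geq k\Big)\leq2\exp\Big(-\frac{(k-2)^2}{8T}\Big)\leq\frac1{100\bar N}.
\]

Suppose that no neck has been crossed yet. If the chain is moving along a tooth towards the spine, it continues to do so, and takes a spine edge within $a+1$ steps. From any other state, it crosses a neck within $a+1$ steps with probability at least $2^{-a-1}$. Thus a neck is crossed within $2a+2$ steps with probability at least $q/2$. The probability that none is crossed by time $T$ is at most $1/(100\bar N)$.

After crossing a neck, the chain goes straight to level $b+1$. It stays in the same layer until it crosses a neck again. For this, it must leave level $b+1$ and make $b-a$ consecutive choices of probability $1/2$. This happens by time $\bar N$ with probability at most $\bar N2^{a-b}\leq1/(100\bar N)$.

Outside these three events, $|\Sigma_t|<k$ for all $t\leq\bar N$.
\end{proof}

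The entrances can be recognized from their labels, and the algorithm may be able to find some slabs. The next lemma shows that this does not help it to cross a new block of $k$ layers.

\begin{lemma}\label{lem:stages}
In the forest model, let $\mathsf R_l$ be the event that a node of layer $lk$ is discovered. Then $\PP(\mathsf R_{l+1})\leq\PP(\mathsf R_l)/2$ for $1\leq l<r$.
\end{lemma}

\begin{proof}
Call \emph{line} the set of nodes of layer $lk$ whose ancestors all lie in smaller layers. A node or an edge is \emph{below the line} if it descends strictly from a node of the line. Let $\mathcal G$ be the $\sigma$-field generated by the randomness of the algorithm, the randomness used for the labels, and the forest with everything below the line removed. Then $\mathsf R_{l+1}\subset\mathsf R_l$ and $\mathsf R_l\in\mathcal G$. Given $\mathcal G$, the subtrees issued from the line keep their original law.

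Define the \emph{blank run} by modifying the answers below the line. There, every node is treated as having two children and as not being an entrance, and $\Phi$ is replaced by $0$. All edges have the same weight in $\varrho_0$, so the blank run is $\mathcal G$-measurable. It discovers at most $2\bar N$ nodes below the line, each at most $\bar N$ generations away from it.

Let $\mathsf E_1$ be the event that the true layer of one of these nodes differs from $lk$ by at least $k$. Until such a change of layer, a line of descent meets neither layer $0$ nor layer $I$. Lemma~\ref{lem:walk}\ref{it:far} therefore gives $\PP(\mathsf E_1\mid\mathcal G)\leq0.06$.

For gradient queries, let $\mathsf E_2$ be the event that $\mathsf E_1$ fails and that a query of the blank run, other than the output, lies in the true slab of an edge below the line. By Lemma~\ref{lem:geometry}\ref{it:label}, each query can concern at most one edge, and this edge is determined by $\mathcal G$. If it has level $j\geq a$, its slab contains the query with probability at most $6\delta_j$, since the offset is uniform on an interval of length $1/6$. By Lemma~\ref{lem:walk}\ref{it:level},
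\[
 \PP(\mathsf E_2\mid\mathcal G)\leq(\bar N-1)\sum_{j\geq a}12\,c_j\delta_j\leq24\,(\bar N-1)\,q^{p/(p-1)}\leq0.24 .
\]
For density queries, let $\mathsf E_2$ be instead the event that $\mathsf E_1$ fails and that, before the output, the blank run reveals an edge below the line which is in fact a neck. Then $\PP(\mathsf E_2\mid\mathcal G)\leq2\cdot\frac1{100q}\cdot2q=0.04$.

Outside $\mathsf E_1\cup\mathsf E_2$, induction on the queries shows that the true run coincides with the blank run. Indeed, below the line, $\Phi$ is locally constant near each gradient query, and it vanishes near each density query. The event $\mathsf R_{l+1}$ then does not occur. Hence $\PP(\mathsf R_{l+1}\mid\mathcal G)\leq1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If the output $x$ belongs to $\mathsf F$, then $\alpha(x)$ is the label of a vertex in a layer at least $rk$. Either there is an accident, or this vertex has been discovered and $\mathsf R_r$ occurs in the coupled forest model. By \eqref{eq:accident} and Lemma~\ref{lem:stages},
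\[
 \PP(x\in\mathsf F)\leq\eps/6+2^{1-r}\leq\eps/3 .
\]
The same bound holds conditionally on some realization of the target. For this realization, the error exceeds $\eps$ by Proposition~\ref{prop:targets}.

It remains to choose $q$. Let $\Lambda=\log(1/(q\eps))$. By \eqref{eq:parameters}, $k\leq Cq^{-1/2}\Lambda^{3/2}$ and $r\leq C\Lambda$. The integer $B$ is at most a power of $1/(q\eps)$, so $d\leq C\Lambda$. The ratio of the constants $G$ and $h$ of Proposition~\ref{prop:targets} is therefore at most
\begin{equation}\label{eq:ratio}
 Cd^{3/2}(1+I\eps^{1/p})\leq C\big(\Lambda^{3/2}+\Lambda^4q^{-1/2}\eps^{1/p}\big).
\end{equation}
For a small constant $c_*$, choose $q=2^{-a}$ with
\[
 \tfrac12c_*n_\star\ell^{-8}\leq1/q\leq c_*n_\star\ell^{-8}.
\]
The condition $\kappa\geq C\ell^4$ makes $q$ as small as required. We have $\Lambda\leq3\ell$, so \eqref{eq:ratio} is at most $\kappa$. A dilation of $\R^d$ multiplies $G$ and $h$ by the same factor, and brings the family into the prescribed class. The excluded budgets are $\lfloor q^{-p/(p-1)}/100\rfloor$ and $\lfloor1/(100q)\rfloor$, as claimed.
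\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are given by Theorem~\ref{thm:lower}. For the upper bounds, apply Theorem~\ref{thm:upper} to the BPS, and Proposition~\ref{prop:metropolis}, with $\beta=2$ and $\eta=c\eps$. Then $(\gamma/h)^2\leq Cn_\star$ and $L\leq C\ell$.
\end{proof}

\appendix

\section{On weak Poincar\'e inequalities and total variation}\label{app:tv}

Applied in $\mathrm L^2$, as in \cite{rw}, a weak Poincar\'e inequality with remainder $\eta$ gives an error of order $\sqrt\eta$ in total variation. The sharp power of $\eps$ requires an error of order $\eta$. We obtain it by working in $\mathrm L^r$ with $r$ close to $1$.

\begin{lemma}\label{lem:tv}
Let $P$ be a $\pi$-reversible Markov kernel and $\eta\in(0,1/4]$. Suppose that
\[
 \Var_\pi(f)\leq K\Dir_P(f)+C_0\eta
\]
for every measurable $f$ with values in $[0,1]$. If $\nu\leq\beta\pi$ and $n\geq9K\log^2(1/\eta)$, then $\dtv(\nu\rme^{n(P-\mathrm{Id})},\pi)\leq C\beta\eta$, where $C$ depends only on $C_0$.
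\end{lemma}

\begin{proof}
Let $f_t$ be the density of $\nu\rme^{t(P-\mathrm{Id})}$ with respect to $\pi$. The function $w_t=(f_t-1)/\beta$ has mean zero and values in $[-1,1]$. Set
\[
 r=1+\frac1{\log(1/\eta)}\in(1,2),\qquad \psi_t=\operatorname{sign}(w_t)|w_t|^{r/2},\qquad m(t)=\|w_t\|_r^r=\|\psi_t\|_2^2 .
\]
For $F(u)=|u|^r$, the Cauchy--Schwarz inequality gives
\[
 (F'(u)-F'(u'))(u-u')\geq\Big(\int_{u'}^u\sqrt{F''}\Big)^2 .
\]
By reversibility, this yields the Stroock--Varopoulos inequality
\[
 m'(t)\leq-\frac{4(r-1)}r\,\Dir_P(\psi_t)\leq-2(r-1)\,\Dir_P(\psi_t).
\]

We claim that $m(t)\leq17\Var_\pi(\psi_t)$. Let $\bar\psi$ and $\varsigma$ be the mean and the standard deviation of $\psi_t$, and suppose by symmetry that $\bar\psi\geq0$. With $\alpha=2/r\in(1,2)$, we have $w_t=\operatorname{sign}(\psi_t)|\psi_t|^\alpha$, and so
\[
 |w_t-\bar\psi^\alpha|\leq2\bar\psi^{\alpha-1}|\psi_t-\bar\psi|+2|\psi_t-\bar\psi|^\alpha .
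\]
Since $w_t$ has mean zero, $\bar\psi^\alpha\leq2\bar\psi^{\alpha-1}\varsigma+2\varsigma^\alpha$. This forces $\bar\psi\leq4\varsigma$, which proves the claim.

Applying the assumption to $(1+\psi_t)/2$, we get
\[
 m'(t)\leq-\frac{2(r-1)}{17K}\big(m(t)-68C_0\eta\big).
\]
As $m(0)\leq1$, it follows that $m(n)\leq(68C_0+1)\eta$. Finally, the total variation distance equals $\beta\|w_n\|_1/2\leq\beta\,m(n)^{1/r}/2$, and $\eta^{1/r}\leq\rme\,\eta$.
\end{proof}

\end{document}
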